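# A probability bound of order 1/d for the sign of a Gaussian chaos of order d

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a nonzero Gaussian chaos of order $d$, in any number of variables, is positive with probability at least $c/d$, where $c>0$ is an absolute constant. For $d=2$ this is the Gaussian form of the probability bound behind the Approximate S-Lemma. For large even $d$, the earlier dimension-free bounds known to us are exponentially small. A bound of order $1/d$ follows for spherical harmonics in every dimension, and for multilinear forms in random signs whose influences are small enough in terms of $d$. For arbitrary multilinear forms in $n$ random signs we prove the weaker bound $d/(n(n+1))$ for being nonnegative.

*Keywords:* S-Lemma; Gaussian chaos; Spherical harmonics; Obstacle problem

## 1. Introduction

This note establishes the following theorem, in which $g$ is a standard Gaussian vector in $\mathbb R^n$ and $L=\Delta-x\cdot\nabla$.

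**Theorem 1.** *Let $n,d\ge1$, and let $f$ be a nonzero polynomial on $\mathbb R^n$ with $Lf=-df$. Then*

$$\Pr(f(g)>0)\ \ge\ \frac1{Cd},\qquad C=2\cdot10^5. \tag{1}$$

Such an $f$ is called a *Gaussian chaos of order $d$*. It is a linear combination of products of Hermite polynomials of total degree exactly $d$, so $f(-x)=(-1)^df(x)$. The probability in (1) is $1/2$ for odd $d$, and the theorem is of interest for even $d$. It also applies to $-f$.

The chaoses of order two are the polynomials $x^TBx-\operatorname{Tr}B$. In every order, the examples include the homogeneous harmonic polynomials and the *multilinear forms*

$$f(x)=\sum_{|S|=d}c_S\prod_{i\in S}x_i. \tag{2}$$

These forms are the order-$d$ counterparts of symmetric matrices with zero diagonal.

The case $d=2$ arose in robust optimization. Let $\xi$ be uniform on $\{-1,1\}^n$. To prove the Approximate S-Lemma, Ben-Tal, Nemirovski and Roos [1] showed that $\Pr(\xi^TB\xi\le\operatorname{Tr}B)\ge1/(8n^2)$. Derinkuyu, Pınar and Camcı [3] obtained $1/(2n)$ by a sign-averaging argument that uses no moments. He, Luo, Nie and Zhang [5] removed the dependence on $n$, with the constants $1/87$ for signs and $3/100$ for Gaussian variables. The value $1/4$ conjectured in [1] is false [13].

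For higher orders, the dimension-free bounds we know of come from comparing moments. If $\mathbb Ef=0$, the Cauchy–Schwarz inequality gives $\Pr(f>0)\ge\|f\|_1^2/(4\|f\|_2^2)$. This yields $e^{-2d}/4$ for nonzero polynomials of degree $d$ with mean zero [11, Theorem 9.24]; see [7] for recent improvements of the base. For a chaos, the inequality $\|f\|_2\le e^{d/2}\|f\|_1$ of [6] yields

$$\Pr(f>0)\ \ge\ \tfrac14e^{-d}. \tag{3}$$

These results are stated for signs and pass to Gaussian variables by the central limit theorem. Theorem 1 replaces the exponential in (3) by a linear function of $d$. With our unoptimized constant it is the better bound for $d\ge14$.

No comparison of these two norms can avoid an exponential loss, since their ratio is $(\pi/2)^{d/2}$ for $g_1\cdots g_d$. Nor can the hypothesis of Theorem 1 be relaxed to "degree $d$ and mean zero". For even $d$ one has $\mathbb Eg_1^d\ge(d/e)^{d/2}$, and therefore

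$$\Pr(g_1^d>\mathbb Eg_1^d)\le2e^{-d/(2e)}.$$

Theorem 1 has the following consequences.

**Corollary 2.** *Let $C$ be as in (1).*

*(i) For all $n\ge2$ and $d\ge1$, a nonzero real spherical harmonic of degree $d$ on $S^{n-1}$ is positive on at least a fraction $1/(Cd)$ of the sphere.*

*(ii) Let $f$ be a form (2) with $\sum_Sc_S^2=1$, and let $\tau=\max_i\sum_{S\ni i}c_S^2$ be its largest influence. Then, for an absolute constant $C'$,*

$$\Pr(f(\xi)>0)\ge\frac1{Cd}-C'd\,\tau^{1/(8d)}.$$

*(iii) Let $f$ be as in Theorem 1, and let $R_1,\dots,R_K$ be positive semidefinite with $\operatorname{Tr}R_k\le1$. Put $\rho^2=4\log(3CdK)$. With probability at least $1/(2Cd)$, one has $f(g)<0$ and $g^TR_kg\le\rho^2$ for all $k$.*

Part (i) concerns the quasi-symmetry of eigenfunctions. On a compact real-analytic manifold, Donnelly and Fefferman [4] bounded the ratio of the volumes of $\{f>0\}$ and $\{f<0\}$ by a constant depending on the manifold; see also [10]. On spheres, their bound depends on the dimension and not on the degree. Ours is uniform in the dimension and linear in the degree.

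Part (iii) is the union bound used for rounding in [1], with a side condition of order $d$. Using (3) instead would require $\rho^2$ of order $d+\log K$, and would guarantee only an exponentially small probability of success.

For signs without a condition on the influences, we have the following elementary bound. Like that of [3], it depends on $n$.

**Proposition 3.** *Every form (2) with $1\le d\le n$ satisfies*

$$\Pr(f(\xi)\ge0)\ge\frac d{n(n+1)}.$$

*If $d$ is a power of two and $n=2d-1$, there is a form (2) for which this probability equals $1/(2d)$.*

## 2. Proof of the main result

The proof constructs a function $W$ that lies essentially above $\log|f|$, and tests the equation $Lf=-df$ against $e^{-W}$. This produces a weight of mass at least about $d$ that is divided equally between $\{f>0\}$ and $\{f<0\}$. The main point is that the weight is bounded by a multiple of $d^2$.

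We prepare the proof with four lemmas. Restricting a polynomial to a random circle is a device of Maurey and Pisier [12], applied to polynomial threshold functions by Kane [8]. The construction of $W$ is the classical penalty method for an obstacle problem [2].

Write

$$P_s\phi(x)=\mathbb E\,\phi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,g\big).$$

Unmarked expectations are with respect to $g$. We use the following standard identities for $\phi\in C^2$ whose derivatives up to order two grow at most exponentially:

$$P_s\phi-\phi=\int_0^sP_tL\phi\,dt,\qquad \mathbb E\,L\phi=0,\qquad \mathbb E[fL\phi]=\mathbb E[\phi Lf]. \tag{4}$$

Throughout, $f$ is as in Theorem 1, and

$$\ell=\log|f|,\qquad \Lambda=(200d)^2.$$

At every point where $f\ne0$,

$$-L\ell=d+|\nabla\ell|^2. \tag{5}$$

The first lemma is the known case of order two.

**Lemma 4** ([5, Lemma 3.1], after diagonalization)**.** *If $q(y)=y^THy+c$, with $H$ symmetric and $c\in\mathbb R$, then $\Pr(q(g)\le\mathbb Eq(g))>3/100$.*

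For $0<r<1$, let $\omega_r$ be the Poisson probability measure on $[-\pi,\pi]$, with density $(1-r^2)/(2\pi|1-re^{i\theta}|^2)$. Recall that

$$\int\log|1-ae^{i\theta}|\,d\omega_r(\theta)=\log|1-ar|\qquad(|a|\le1). \tag{6}$$

**Lemma 5.** *Let $T$ be a real trigonometric polynomial of degree at most $d$ with $T(0)\ne0$. For $t>0$ and $r=e^{-t}$,*

$$\int\log|T|\,d\omega_r-\log|T(0)|\ \ge\ \tfrac12\log\big(1+t^2|(\log|T|)''(0)|\big)-dt.$$

**Proof.** The function $e^{id\theta}T(\theta)$ is a polynomial of degree at most $2d$ in $e^{i\theta}$. Factoring it and reflecting the zeros that lie inside the unit disc gives

$$|T(\theta)|=c\prod_{j=1}^{2d}|1-a_je^{i\theta}|,\qquad c>0,\quad |a_j|\le1,\quad a_j\ne1.$$

Some of the $a_j$ may be zero. Differentiating twice,

$$|(\log|T|)''(0)|=\Big|\operatorname{Re}\sum_j\frac{a_j}{(1-a_j)^2}\Big|\le\sum_j\frac1{|1-a_j|^2}. \tag{7}$$

Since $(1-r)^2/r=4\sinh^2(t/2)\ge t^2$, for $|a|\le1$ we have

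$$|1-ar|^2=r|1-a|^2+(1-r)(1-r|a|^2)\ge r\big(|1-a|^2+t^2\big).$$

By (6), the left side of the asserted inequality is therefore at least

$$-dt+\frac12\sum_j\log\Big(1+\frac{t^2}{|1-a_j|^2}\Big).$$

Now use (7) and the inequality $\prod_j(1+b_j)\ge1+\sum_jb_j$ for $b_j\ge0$. $\square$

The next lemma says that $\ell$ can be steep at $x$ only if its averages around $x$ are substantially larger than $\ell(x)$.

**Lemma 6.** *Suppose that $f(x)\ne0$ and*

$$P_s\ell(x)\le\ell(x)+ds+\tfrac1{250}\qquad\text{for all }s\ge0. \tag{8}$$

*Then $d+|\nabla\ell(x)|^2\le\Lambda$.*

**Proof.** Put $\lambda=d+|\nabla\ell(x)|^2$. For $y\in\mathbb R^n$, the function

$$T_y(\theta)=f(x\cos\theta+y\sin\theta)$$

is a trigonometric polynomial of degree at most $d$, and $T_y(0)=f(x)\neq0$. Moreover,

$$q(y):=(\log|T_y|)''(0)=y^T\nabla^2\ell(x)\,y-x\cdot\nabla\ell(x).$$

By (5), $\mathbb Eq(g)=L\ell(x)=-\lambda$. Lemma 4 gives

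$$\Pr(|q(g)|\ge\lambda)>3/100. \tag{9}$$

Suppose that $\cos\theta\ne0$. Since $|f|$ is even and $g$ is symmetric,

$$\mathbb E\log|T_g(\theta)|=P_s\ell(x),\qquad s=-\log|\cos\theta|.$$

For $r=e^{-t}$, formula (6) with $a=\pm i$ gives

$$\int-\log|\cos\theta|\,d\omega_r(\theta)=\log\frac2{1+r^2}\le t.$$

Integrating (8) against $\omega_r$, we obtain

$$\mathbb E\int\log|T_g|\,d\omega_r-\ell(x)\le dt+\tfrac1{250}.$$

The order of integration may be exchanged because $\log|T_y(\theta)|$ is bounded above by a constant times $1+|y|$.

Lemma 5 now shows that, for every $t>0$,

$$\mathbb E\log\big(1+t^2|q(g)|\big)\le4dt+0.008.$$

Choose $t=2/\sqrt\lambda$ and use (9):

$$0.048<0.03\log5\le\frac{8d}{\sqrt\lambda}+0.008.$$

Hence $\sqrt\lambda\le200d$. $\square$

To avoid the singularities of $\ell$, we raise it to a floor that will later be removed. For $\delta>0$, set

$$b(x)=\log\delta+\frac d2\log(1+|x|^2),\qquad u=\max(\ell,b).$$

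Direct differentiation gives

$$|\nabla b|\le d/2,\qquad -Lb\le3d/2. \tag{10}$$

Both $|f|$ and $|\nabla f|$ are bounded by a constant times $(1+|x|^2)^{d/2}$. Thus $u-b$ is bounded, and $\nabla\ell$ is bounded on $\{\ell\ge b-1\}$. In particular, $u$ is Lipschitz.

Call $\psi\in\{\ell,b\}$ *active at $x$* if $\psi(x)=u(x)$. An active function is smooth near $x$. By (5) and (10), there is a finite constant $A=A(f,\delta)$ such that

$$-L\psi(x)\le A\qquad\text{whenever }\psi\text{ is active at }x. \tag{11}$$

**Lemma 7.** *For every $\delta>0$ there are a function $W\in C^2(\mathbb R^n)$, with bounded first and second derivatives, and a continuous function $\mu$ such that*

*(a) $LW=d-\mu$;*

*(b) $u\le W+1/250$ everywhere, and $u>W$ wherever $\mu>0$;*

*(c) $0\le\mu\le d+\Lambda$ and $|\nabla W|^2\le\Lambda$.*

**Proof.** Fix $N\ge250(d+A)$, and define

$$G\phi=\int_0^\infty Ne^{-Ns}P_s\phi\,ds.$$

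For Lipschitz $\phi$, the formula for $P_s$ shows that $\operatorname{Lip}(P_s\phi)\le e^{-s}\operatorname{Lip}(\phi)$ and that $\nabla^2P_s\phi=O(s^{-1/2})$ uniformly in $x$. Hence $G\phi$ is $C^2$ with bounded first and second derivatives. Using $\partial_sP_s\phi=LP_s\phi$ and integrating by parts in $s$, we have

$$LG\phi=N(G\phi-\phi),\qquad \operatorname{Lip}(G\phi)\le\frac N{N+1}\operatorname{Lip}(\phi). \tag{12}$$

*Construction.* Put

$$W_0=Gu-d/N,\qquad W_{j+1}=G\max(u,W_j)-d/N.$$

By induction, this sequence is nondecreasing and $\operatorname{Lip}(W_j)\le\operatorname{Lip}(u)$.

To bound it above, choose a constant $c$ so large that $h(x)=c+d|x|^2/(2n)$ satisfies $h\ge u$. Since $Lh\le d$, (4) gives $Gh\le h+d/N$. Another induction gives $W_j\le h$ for all $j$.

The limit $W$ is therefore finite and Lipschitz. By monotone convergence,

$$W=G\max(u,W)-d/N. \tag{13}$$

So $W$ has the stated regularity, and (12) gives (a) with

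$$\mu=N(u-W)_+.$$

The set $\Omega=\{\mu>0\}$ equals $\{u>W\}$. It is nonempty, because (a) and (4) give $\mathbb E\mu=d$.

*A maximum principle.* By (10) and (4),

$$W\ge Gb-\frac dN\ge b-\frac{5d}{2N}.$$

Thus $u-W$ is bounded above. For $\eta>0$, let $x_\eta$ maximize $u-W-\eta|x|^2$. As $\eta\to0$, we have $(u-W)(x_\eta)\to\sup(u-W)$. Hence $\mu(x_\eta)\to\sup\mu$, and $x_\eta\in\Omega$ for small $\eta$.

Let $\psi$ be active at $x_\eta$. Since $\psi\le u$, the function $\psi-W-\eta|x|^2$ also has a maximum at $x_\eta$. Applying $L$ to it gives a nonpositive value there. As $L|x|^2\le2n$, it follows that

$$\mu(x_\eta)=d-LW(x_\eta)\le d-L\psi(x_\eta)+2n\eta.$$

Letting $\eta\to0$,

$$\sup\mu\le d+\sup\{-L\psi(x):\ x\in\Omega,\ \psi\text{ active at }x\}. \tag{14}$$

By (11), $\sup\mu\le d+A$. Our choice of $N$ then gives $u-W\le1/250$, which proves (b).

*Bounds independent of $n$, $f$ and $\delta$.* Since $LW\le d$, we have $P_sW\le W+ds$. Suppose that $x\in\Omega$ and that $\ell$ is active at $x$. Then $W(x)<\ell(x)$, and (b) gives

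$$P_s\ell(x)\le P_sW(x)+\tfrac1{250}\le\ell(x)+ds+\tfrac1{250}.$$

Lemma 6 therefore applies at $x$. Together with (5) and (10), it shows that

$$-L\psi(x)\le\Lambda,\qquad |\nabla\psi(x)|^2\le\Lambda \tag{15}$$

whenever $x\in\Omega$ and $\psi$ is active at $x$. Now (14) gives $\mu\le d+\Lambda$.

Finally, put $V=\operatorname{Lip}(W)$ and $\phi=\max(u,W)$. Consider a point $x$ at which the Lipschitz function $\phi$ is differentiable. If $x\notin\Omega$, then $W$ touches $\phi$ from below at $x$, so $\nabla\phi(x)=\nabla W(x)$. If $x\in\Omega$, an active function touches $\phi$ from below at $x$, so $|\nabla\phi(x)|\le\sqrt\Lambda$ by (15).

Thus $\operatorname{Lip}(\phi)\le\max(V,\sqrt\Lambda)$. By (12) and (13),

$$V\le\frac N{N+1}\max(V,\sqrt\Lambda).$$

Since $V$ is finite, this forces $V\le\sqrt\Lambda$. $\square$

We can now prove the theorem.

**Proof of Theorem 1.** Take $W$ and $\mu$ from Lemma 7, and set

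$$v=e^{-W},\qquad m=\mu+|\nabla W|^2.$$

By (a),

$$(L+d)v=v\big(|\nabla W|^2-LW+d\big)=vm.$$

Since $W$ has bounded first and second derivatives, (4) applies to $v$. It gives

$$\mathbb E[fvm]=\mathbb E[v(L+d)f]=0.$$

Consequently,

$$\mathbb E[|f|vm]=2\,\mathbb E\big[|f|vm\,\mathbf 1_{\{f>0\}}\big]. \tag{16}$$

By (b) and (c),

$$|f|v\le e^{1/250},\qquad 0\le m\le d+2\Lambda\le80001\,d^2.$$

The right side of (16) is therefore at most $Cd^2\Pr(f(g)>0)$.

For the left side, observe that $|f|v=e^{u-W}>1$ wherever $\mu>0$ and $\ell\ge b$. Since $m\ge\mu$ and $\mathbb E\mu=d$,

$$\mathbb E[|f|vm]\ge\mathbb E\big[\mu\,\mathbf 1_{\{\ell\ge b\}}\big]\ge d-(d+\Lambda)\Pr(\ell(g)<b(g)).$$

We conclude that, for every $\delta>0$,

$$Cd^2\Pr(f(g)>0)\ge d-(d+\Lambda)\Pr\big(|f(g)|<\delta(1+|g|^2)^{d/2}\big).$$

A nonzero polynomial vanishes only on a null set, so the last probability tends to zero with $\delta$. This proves (1). $\square$

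**Proof of Corollary 2.** For (i), extend the spherical harmonic to a homogeneous harmonic polynomial $f$. Then $\Delta f=0$ and $x\cdot\nabla f=df$, so Theorem 1 applies. The sign of $f(g)$ depends only on $g/|g|$, which is uniform on the sphere.

For (ii), a form (2) also satisfies $Lf=-df$. Under the stated normalization, the invariance principle [9, Theorem 2.1] asserts that

$$\sup_t\big|\Pr(f(\xi)\le t)-\Pr(f(g)\le t)\big|\le C'd\,\tau^{1/(8d)}.$$

Take $t=0$ and apply (1).

For (iii), let $\lambda_i$ be the eigenvalues of $R_k$. They are nonnegative with sum at most one, so

$$\mathbb Ee^{g^TR_kg/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le\sqrt2.$$

The probability that some $g^TR_kg$ exceeds $\rho^2$ is thus at most $\sqrt2Ke^{-\rho^2/4}<1/(2Cd)$. Subtract this from the bound (1) for $-f$. $\square$

**Proof of Proposition 3.** Write $y\sim x$ when two sign vectors differ in exactly one coordinate. Every form (2) satisfies

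$$\sum_{y\sim x}f(y)=(n-2d)f(x). \tag{17}$$

Let $U=\{x:f(x)\ge0\}$. If $2d\ge n$, then (17) shows that every point outside $U$ has a neighbour in $U$. Hence $(n+1)|U|\ge2^n$, which suffices.

Suppose that $2d<n$. Let $D$ be the set of points having a neighbour in $U$, and let $F$ be its complement. Then $|D|\le n|U|$, and $U\subseteq D$ by (17). For $x\in F$, the form is negative at $x$ and at all its neighbours. Therefore

$$\sum_{y\in F,\ y\sim x}\frac{f(y)}{f(x)}\le n-2d.$$

Sum over $x\in F$ and use $a+a^{-1}\ge2$ on each edge. This shows that $F$ contains at most $(n-2d)|F|$ ordered adjacent pairs. At least $2d|F|$ edges must then join $F$ to $D$, so $2d|F|\le n|D|$. It follows that

$$\frac{|U|}{2^n}\ge\frac{|D|}{n2^n}\ge\frac{2d}{n(n+2d)}\ge\frac d{n^2}.$$

The example comes from the Hamming code. Let $2d=2^k$, index the coordinates by the nonzero vectors $w\in\mathbb F_2^k$, and put

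$$f(x)=\sum_{a\in\mathbb F_2^k\setminus\{0\}}\ \prod_{w:\ a\cdot w=1}x_w.$$

Each product has $d$ factors and equals $(-1)^{a\cdot\sigma(x)}$, where $\sigma(x)=\sum_{w:\,x_w=-1}w$. Thus $f(x)=n$ if $\sigma(x)=0$, and $f(x)=-1$ otherwise. Since $\sigma(\xi)$ is uniform on $\mathbb F_2^k$, we have $\Pr(f(\xi)\ge0)=1/(2d)$. $\square$

We have not proved that the order $1/d$ is optimal for Gaussian chaos, and an absolute constant is not excluded there. For signs, Proposition 3 shows that no general bound can be of larger order than $1/d$. We conjecture that $\Pr(f(\xi)\ge0)\ge c/d$ for every form (2), which would be the order-$d$ form of the bound sought in [1,3]. Here this is proved for even $d$ only when the influences are small, as in Corollary 2(ii), or when $n=O(d)$. Our argument does not reach the general case because Lemma 6 uses circles, which the discrete cube lacks.
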